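# A WEIGHTED ROLLING-HORIZON APPROACH FOR MULTI-PERIOD OPTIMIZATION: EXACT WORST CASE AND OPTIMAL WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rolling-horizon method optimizes over $\mu$ periods, fixes the first and moves on. It can postpone a beneficial decision forever. Glomb, Liers and Rösel prevent this with additional constraints, assuming that no start state makes a window more than $1+\varepsilon$ times as expensive as the best start state. We ask what can be achieved under their assumption if only the objective of the window may be changed. For every fixed non-negative weighting of the periods, normalized to weight one on the first, we determine the worst-case long-run ratio exactly. It is $\mu(1+\varepsilon)$ for equal weights and asymptotically $(1+\varepsilon)\ln\mu$ for linear and for the best geometric discounting. For a unique optimal weighting it is below $4(1+\varepsilon)$. Under a second assumption, that every plan can be imitated from every start state at an extra cost of at most $\alpha$, the same weights lose at most $4\alpha/(\mu+3)$ per period in the long run. Under this second assumption, no fixed monotone objective with almost everywhere non-zero gradient has a better guarantee than they do. The problems may be time-varying and non-convex throughout.

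**Keywords.** Time decomposition, Rolling Horizon, Discounting, Worst-case analysis, Lot Sizing

## 1. Introduction

Planning problems that extend over many periods are commonly solved window by window. Only the first period of each plan is carried out, but all periods count equally in the objective. An optimizer may therefore accept a loss now in exchange for a saving at the end of the window. If the same exchange is offered in every iteration, the saving never materializes.

Glomb et al. (2022) demonstrate this effect in a general framework of coupled optimization problems. They assume that the start state changes the optimal value of a window by a factor of at most $1+\varepsilon$, and they show that the classical method can still be arbitrarily bad. Their remedy is a safeguarding constraint that limits the cost of prescribed blocks of $\mu$ periods. It guarantees the ratio $1+\varepsilon$. It also requires a safeguarding parameter, a block calendar and a record of the costs already incurred.

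This suggests a question. Can the safeguard be replaced by a fixed change of the objective, and if so, which change is best? Weighting the periods is the simplest such change, as it leaves the variables and constraints of the window problem untouched.

Modified objectives have been studied for specific problem classes. Stadtler (2000) charges only a part of those setup costs whose effect extends beyond the window. In economic model predictive control, Müller and Grüne (2016) observed endless waiting for periodic optimal operation. Schwenkel et al. (2024a) remove it by linear discounting, and Schwenkel et al. (2024b) admit a larger class of discount functions and compare them numerically. Their theorems concern time-invariant, strictly dissipative systems with an optimal periodic orbit, and assert an error that vanishes as the window grows. For time-varying data, Alden and Smith (1992) bound the error of the classical method by means of discounting or ergodicity. Lin et al. (2020) reach the ratio $1+O(1/\mu)$ for non-convex costs, under growth and triangle conditions, by randomizing over block decompositions.

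The closest quantitative results come from fixed-point theory. For time-invariant data, solving a window with decreasing weights by dynamic programming amounts to the iteration of Halpern (1967), anchored at zero. Its residual in normed spaces is of order $1/\mu$ (Sabach and Shtern (2017)). Contreras and Cominetti (2023) optimized its coefficients and arrived at the recursion that appears as (4) below. Lee and Ryu (2025) bound the loss of the resulting policy by $O(1/\mu)$ in weakly communicating Markov decision processes, with coefficients that correspond to the quadratic weights in Table 1. The recursion, and the order of the additive loss for time-invariant data, are thus due to these works. They treat a single operator and give no ratio under a multiplicative assumption such as that of Glomb et al.

We answer the question completely for weights. An explicit quantity $\Phi(w)$ gives the exact worst-case long-run ratio $(1+\varepsilon)\mu\Phi(w)$ of every weight vector $w$, monotone or not (Theorem 1). Its minimum shows that replacing the safeguard by weights costs a factor that is below 4 and tends to 4. Linear and geometric discounting lose a logarithmic factor instead. For log-concave weights and a bounded cost of imitation, $\Phi(w)$ is also the exact additive loss per period (Theorem 2). In that setting, regular nonlinear objectives cannot improve on the best weights (Theorem 4). Under the multiplicative assumption alone they can, if $\mu$ is large (Observation 2).

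Section 2 sets up the algorithm and constructs the worst-case instances. Section 3 contains the guarantees, and Section 4 treats nonlinear objectives. Section 5 applies the results to lot-sizing and tail assignment, and Section 6 lists open questions.

## 2. A weighted rolling-horizon framework for optimization problems with time structure

We use the framework of Glomb et al. (2022), with an infinite sequence of periods $t\in\mathbb N_0$. The problem of period $t$ is

$$P_t:\qquad \min f_t(x_t)\quad\text{s.t.}\quad g_t(\xi_t,x_t,\vartheta_t)\le 0,\quad (\xi_t,x_t,\vartheta_t)\in\Xi_t\times X_t\times\Theta_t ,$$

with start state $\xi_t$ and end state $\vartheta_t$. The problem $P_{t,n-1}$ minimizes the total cost of the periods $t,\dots,t+n-1$ under the coupling $\xi_{j+1}=\vartheta_j$. We call its feasible solutions *plans*. Its optimal value is $z_{t,n-1}$ if the start state is free, and $z^{\xi}_{t,n-1}$ if the start state is fixed to $\xi$. The following assumptions are in force throughout.

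**(A1)** $\Theta_t\subseteq\Xi_{t+1}$ for all $t$.

**(A2)** $f_t\ge0$ for all $t$.

**(A3)** Every $P_t$ is feasible for every start state in $\Xi_t$.

**(A4)** Every non-negative weighted sum of finitely many consecutive period costs attains its minimum over the plans, for free and for fixed start state.

Only (A4) differs from the original, where it is needed for equal weights alone. We fix the window length $\mu\ge1$. Each guarantee uses one of two further assumptions. The first is that of Glomb et al., stated for a length $n$.

**(A5)** $z^{\xi}_{t,n-1}\le(1+\varepsilon_n)\,z_{t,n-1}$ for all $t$ and all $\xi\in\Xi_t$.

The second says that plans can be imitated at a bounded extra cost $\alpha$.

**(A6)** For all $t$, all $n\le\mu$, all $\xi\in\Xi_t$ and every plan $y$ of $P_{t,n-1}$, there is a plan $x$ of $P_{t,n-1}$ starting in $\xi$ with
$$\sum_{j=t}^{u}f_j(x_j)\le\alpha+\sum_{j=t}^{u}f_j(y_j)\qquad\text{for all }u\in\{t,\dots,t+n-1\}.$$

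Theorem 2 of Glomb et al. assumes that every start state can be connected to every end state in $m+1$ periods at cost at most $\alpha$. This implies (A6): extend $y$ by (A3) if necessary, connect $\xi$ to the end state of $y$ in period $t+m$, and copy $y$ from there on.

A *weight vector* is a $w=(w_0,\dots,w_{\mu-1})\ge0$ with $w_0=1$. We set $w_k=0$ for $k\ge\mu$.

> **Algorithm 1** Weighted rolling-horizon algorithm
>
> INPUT: A sequence $(P_t)$, a start state $\xi_0$, a weight vector $w$.
>
> **for** $t=0,1,2,\dots$ **do**
>
> 1. Minimize $\sum_{k=0}^{\mu-1}w_kf_{t+k}(x_{t+k})$ over the plans of $P_{t,\mu-1}$ that start in $\xi_t$.
> 2. Fix the solution of period $t$ and set $\xi_{t+1}\leftarrow\vartheta_t$.

Ties are broken arbitrarily. The classical method is the case $w=(1,\dots,1)$. We write $v_t$ for the optimal value in iteration $t$, $c_t$ for the cost of the period fixed there, and

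$$r_t:=v_t-c_t\ge0,\qquad C_T:=\sum_{t=0}^Tc_t .$$

The *long-run ratio* is $\limsup_T C_T/z_{0,T}$. We use this term only for sequences with $z_{0,T}\to\infty$ and $z_{0,T+1}/z_{0,T}\to1$. These conditions hold, for example, if the period costs lie between two positive constants.

For any non-zero $w\in\mathbb R^\mu_{\ge0}$ and $0\le k<\mu$, define

$$\bar w_k:=\max_{j\ge k}w_j,\qquad e_k:=\bar w_k-\bar w_{k+1},\qquad q_k:=\min\Big(\{1\}\cup\Big\{\frac{w_{j+1}}{w_j}: j\le k,\ w_j>0\Big\}\Big),$$

with $\bar w_\mu:=0$ and $q_{-1}:=1$. The $q_k$ are non-increasing and $q_{\mu-1}=0$. Hence $p_k:=q_{k-1}-q_k$ is a probability distribution on $\{0,\dots,\mu-1\}$. Our central quantity is

$$\Phi(w):=\sum_{k=0}^{\mu-1}p_k\bar w_k=\sum_{k=0}^{\mu-1}(1-q_k)e_k. \tag{1}$$

We call a weight vector *log-concave* if its entries are positive and non-increasing and the quotients $w_{k+1}/w_k$ are non-increasing. In this case $\bar w=w$ and $q_k=w_{k+1}/w_k$, so

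$$\Phi(w)=\sum_{k=0}^{\mu-1}\frac{(w_k-w_{k+1})^2}{w_k}. \tag{2}$$

For log-concave $w$ and arbitrary reals $\gamma_j$, exchanging the order of summation gives

$$\sum_{j=k}^{\mu-1}w_j\gamma_j=\sum_{i=k}^{\mu-1}e_i\sum_{j=k}^{i}\gamma_j,\qquad\quad \sum_{k=0}^{\mu-1}p_k\sum_{j=k}^{\mu-1}w_j\gamma_j=\sum_{j=0}^{\mu-1}e_j\gamma_j. \tag{3}$$

The minimum of $\Phi$ is described by

$$\varphi_1:=1,\qquad \varphi_{n+1}:=\varphi_n-\frac{\varphi_n^2}{4},\qquad\qquad w^*_k:=\prod_{i=1}^{k}\Big(1-\frac{\varphi_{\mu-i}}2\Big). \tag{4}$$

For instance, $w^*=(1,\frac12)$ for $\mu=2$, and $w^*=(1,\frac58,\frac5{16})$ for $\mu=3$.

**Lemma 1.** *Let $w\in\mathbb R^\mu_{\ge0}$ be non-zero.*

*(a) $e_k\le(1-q_k)\bar w_k\le\Phi(w)$ for all $k$.*

*(b) $\Phi(w)\ge\bar w_0\varphi_\mu$. The vector $w^*$ is log-concave and is the only weight vector with $\Phi(w)=\varphi_\mu$.*

*(c) $\varphi_\mu\le4/(\mu+3)$, and $\mu\varphi_\mu\to4$ as $\mu\to\infty$.*

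*Proof.* (a) If $e_k>0$, then $\bar w_k=w_k>0$ and $q_k\bar w_k\le w_{k+1}\le\bar w_{k+1}$. This gives the first inequality. The second follows from $(1-q_k)\bar w_k=\sum_{j\le k}p_j\bar w_k\le\sum_{j\le k}p_j\bar w_j$.

(b) For a non-increasing $u\in\mathbb R^n_{\ge0}$, let $F(u):=\sum_{k:u_k>0}(u_k-u_{k+1})^2/u_k$ with $u_n:=0$. By (1) and (a), $\Phi(w)\ge F(\bar w)$. We claim that $F(u)\ge u_0\varphi_n$. For $n=1$ this is an equality. For $n>1$ and $u_1=(1-h)u_0$, induction yields

$$F(u)=h^2u_0+F(u_1,\dots,u_{n-1})\ge u_0\big(h^2+(1-h)\varphi_{n-1}\big)\ge u_0\varphi_n .$$

For $u_0>0$, the last inequality is tight exactly if $h=\varphi_{n-1}/2$. Thus, for $n=\mu$ and $u_0=1$, equality holds exactly for $u=w^*$.

Since $\varphi_n$ is positive and decreasing, $w^*$ is log-concave and strictly decreasing. By (2), $\Phi(w^*)=\varphi_\mu$. Conversely, a weight vector with $\Phi(w)=\varphi_\mu$ has $\bar w=w^*$. As this is strictly decreasing, $w=w^*$.

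(c) We have $1/\varphi_{n+1}=1/\varphi_n+1/(4-\varphi_n)$. The increments exceed $1/4$, which gives the bound. Hence $\varphi_n\to0$, and the increments tend to $1/4$. □

Next, we construct instances on which a given weighting waits forever. The waiting mechanism is that of Müller and Grüne (2016) and of Example 1 in Glomb et al. (2022). Here the costs are tuned to $w$. A finite directed graph with arc costs defines a time-invariant sequence: the states are the nodes, and one arc is traversed in each period.

**Example 1.** Let $w\in\mathbb R^\mu_{\ge0}$ be non-zero and let $\rho\ge0$. Put $J:=\{j:p_j>0\}$. For $j\in J$, let $j'$ be the next element of $J$, or $\mu$ if there is none. Such a $j$ satisfies $w_j>0$ and $q_l=w_{j+1}/w_j$ for $j\le l<j'$. Define

$$a_j:=\frac1{w_j}\sum_{l=j}^{j'-1}e_l\quad (j\in J),\qquad a_j:=0\quad(j\notin J).$$

For $l<\min J$ we have $q_l=1$, and so $e_l=0$ by Lemma 1(a). Using $w_\mu=0$, it follows that

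$$\sum_{j<k}w_ja_j\ge\bar w_0-\bar w_k\quad(0\le k<\mu),\qquad\quad\sum_{j=0}^{\mu-2}w_{j+1}a_j=\sum_{l=0}^{\mu-1}q_le_l=\bar w_0-\Phi(w). \tag{5}$$

The graph has the nodes $s_0,\dots,s_{\mu-1}$, $d_0,\dots,d_{\mu-1}$ and $o$, and the following arcs.

- A *waiting loop* at $s_0$ costs $\rho$.
- The *corridor arcs* $s_k\to s_{k+1}$ cost $a_k$, for $k\le\mu-2$.
- The arcs $d_i\to d_{i-1}$ cost $0$, for $i\ge1$. A single arc leaves $d_0$. It costs $1$, and we call this charge the *toll*.
- For each $k$, choose $\ell_k\in\{k,\dots,\mu-1\}$ with $w_{\ell_k}=\bar w_k$. The node $s_k$ has an *exit arc* with the same head and cost as the arc leaving $d_{\ell_k-k}$.

A walk from $s_0$ that takes $k$ corridor arcs and then exits thus pays the toll in step $\ell_k$, counting from $0$. We complete the graph in two ways.

- In $G_A(w,\rho)$, which is defined for $w_0=1$ and a given $\varepsilon>0$, the arc leaving $d_0$ leads to $d_{\mu-1}$. There is an arc $s_0\to o$ of cost $\bar w_0$, and a loop at $o$ of cost $1/(\mu(1+\varepsilon))$.
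- In $G_B(w,\rho)$, the arc leaving $d_0$ leads to $o$, and $o$ has a loop of cost $0$.

**Lemma 2.** *Let $w_0\rho<\Phi(w)$.*

*(a) In both graphs, consider the $\mu$-period plans from $s_0$. The plan that waits once and then follows the corridor has a strictly smaller weighted cost than every plan that does not begin by waiting.*

*(b) If $\mu(\Phi(w)-\rho)\le\varepsilon/(1+\varepsilon)$, then $G_A(w,\rho)$ satisfies (A5) for $n=\mu$ with $\varepsilon_\mu=\varepsilon$.*

*(c) In $G_B(w,\rho)$, every node is the start of an infinite walk of total cost at most $1$. In particular, (A6) holds with $\alpha=1$.*

*Proof.* (a) By (5), the waiting plan has weighted cost $w_0\rho+\bar w_0-\Phi(w)<\bar w_0$. A plan that begins with the arc $s_0\to o$ of $G_A$ has weighted cost at least $\bar w_0$. Every other competing plan takes $k\le\mu-1$ corridor arcs and then exits. Its weighted cost is at least $\sum_{j<k}w_ja_j+\bar w_k\ge\bar w_0$.

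(b) From every node there is a walk of $\mu$ steps with cost at most $1$: exit at once, follow the cycle of the $d_i$, or stay in $o$. It therefore suffices to show that every walk of $\mu$ steps costs at least $1/(1+\varepsilon)$.

This is clear if the walk starts in $o$, pays a toll, or uses the arc $s_0\to o$, since $\bar w_0\ge1$. Any other walk starts in $s_0$, waits $i\ge1$ times, and then takes $n=\mu-i$ further arcs without paying a toll. Let $k$ of these be corridor arcs. Either $k=n$, or $k<n\le\ell_k$. In both cases $\bar w_k=\bar w_n$. Lemma 1(a) gives $\bar w_n=\sum_{l=n}^{\mu-1}e_l\le i\,\Phi(w)$. By (5) and $w_j\le\bar w_0$, the walk costs

$$i\rho+\sum_{j<k}a_j\ \ge\ i\rho+\frac{\bar w_0-\bar w_n}{\bar w_0}\ \ge\ i\rho+1-\bar w_n\ \ge\ 1-i(\Phi(w)-\rho)\ \ge\ \frac1{1+\varepsilon}.$$

(c) Take the exit arc if there is one, pay the toll at most once, and stay in $o$. □

## 3. Solution quality of the weighted rolling-horizon algorithm

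All guarantees for weights rest on one estimate. Let

$$S_{t,k}:=\sup_{\xi\in\Xi_{t+k}}\ \min\ \sum_{j=k}^{\mu-1}w_jf_{t+j}(x_{t+j}),$$

where the minimum is over the plans for the periods $t+k,\dots,t+\mu-1$ that start in $\xi$. This bounds the cost of completing window $t$ from position $k$ on.

When the window moves, the remaining periods of the old plan gain weight. We compensate for this by abandoning the old plan at a random position with distribution $p$. The randomization occurs only in the proof.

**Lemma 3.** *For every weight vector and every $T$, Algorithm 1 satisfies*

$$C_T+r_T\le v_0+\sum_{t=1}^T\sum_{k=0}^{\mu-1}p_kS_{t,k}.$$

*Proof.* Let $t\ge1$. Let $\gamma_0,\dots,\gamma_{\mu-2}$ be the costs that the plan of iteration $t-1$ incurs in the periods $t,\dots,t+\mu-2$, so that $r_{t-1}=\sum_jw_{j+1}\gamma_j$. For each $k\le\mu-1$, we may keep these decisions for $k$ periods and complete the window optimally. Hence

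$$v_t\le\sum_{j<k}w_j\gamma_j+S_{t,k}.$$

Average these inequalities with the probabilities $p_k$. The coefficient of $\gamma_j\ge0$ becomes $w_j\sum_{k>j}p_k=w_jq_j\le w_{j+1}$. We obtain $v_t\le r_{t-1}+\sum_kp_kS_{t,k}$. The claim follows from the identity $C_T+r_T=v_0+\sum_{t=1}^T(v_t-r_{t-1})$. □

**Theorem 1.** *Let $w$ be any weight vector. If (A5) holds for $n=\mu$ with $\varepsilon_\mu=\varepsilon$, then for all $T$,*

$$C_T\le v_0+(1+\varepsilon)\,\mu\,\Phi(w)\,z_{0,T+2\mu-2}.$$

*For every $\varepsilon>0$, the supremum of the long-run ratio over these sequences is exactly $(1+\varepsilon)\mu\Phi(w)$. It is approached by time-invariant sequences with $2\mu+1$ states, even if the optimum has to use the same start state as the algorithm.*

*In particular, $w^*$ is the unique best weight vector, and its worst-case long-run ratio is $(1+\varepsilon)\mu\varphi_\mu<4(1+\varepsilon)$.*

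*Proof.* From any state in period $t+k$, take the $\mu$-period plan provided by (A5) and cut it off at the end of window $t$. Costs are non-negative and the relevant weights are at most $\bar w_k$, so

$$S_{t,k}\le\bar w_k(1+\varepsilon)z_{t+k,\mu-1}.$$

Restrict an optimal plan of $P_{0,T+2\mu-2}$ to the windows beginning in $1+k,\dots,T+k$. Each period lies in at most $\mu$ of them. Therefore $\sum_{t=1}^Tz_{t+k,\mu-1}\le\mu\,z_{0,T+2\mu-2}$. Lemma 3 and (1) give the upper bound. As $v_0$ does not depend on $T$, the bound on the long-run ratio follows.

For the lower bound, start in $s_0$ in $G_A(w,\rho)$, with $\rho<\Phi(w)$ close enough to $\Phi(w)$ for Lemma 2(b). By Lemma 2(a), the algorithm waits forever, so $C_T=\rho(T+1)$. Moving to $o$ shows that

$$z_{0,T}\le z^{s_0}_{0,T}\le\bar w_0+\frac{T}{\mu(1+\varepsilon)}.$$

The long-run ratio is thus at least $(1+\varepsilon)\mu\rho$. Let $\rho$ tend to $\Phi(w)$. The last assertion follows from Lemma 1. □

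Table 1 evaluates (2) for the usual choices, all of which are log-concave. In the geometric case, the minimum is attained at $\gamma=\mu^{-1/(\mu-1)}$ for $\mu\ge2$.

| Weights | $w_k$ | $\Phi(w)$ | Worst-case ratio divided by $1+\varepsilon$ |
|---|---|---|---|
| equal | $1$ | $1$ | $\mu$ |
| geometric, $0<\gamma\le 1$ | $\gamma^k$ | $1-\gamma+\gamma^\mu$ | $(1+o(1))\ln\mu$ for the best $\gamma$ |
| linear | $1-\frac k\mu$ | $\frac1\mu\sum_{j=1}^\mu\frac1j$ | $\ln\mu+O(1)$ |
| quadratic | $\frac{(\mu-k)(\mu-k+1)}{\mu(\mu+1)}$ | $\frac4{\mu(\mu+1)}\sum_{j=1}^\mu\frac j{j+1}$ | below $4$, tends to $4$ |
| optimal | $w_k^*$ | $\varphi_\mu$ | $1,\ 1.5,\ 1.83,\ 2.07,\ldots\to4$ |

TABLE 1. Exact worst cases under (A5) for $n=\mu$.

**Remark 1.** Schwenkel et al. (2024b) consider $w_k=\beta(k/\mu)$ for non-increasing Lipschitz functions with $\beta(0)=1$ and $\beta(1)=0$, whose slope stays below a negative constant near $1$. For $j=\mu-k$ up to a fixed fraction of $\mu$, such weights have $e_k=\Omega(1/\mu)$ and $w_k=O(j/\mu)$. The inequality $\Phi(w)\ge F(\bar w)$ from Lemma 1 then gives $\Phi(w)=\Omega(\ln\mu/\mu)$. Every function of this class therefore loses a logarithmic factor in the worst case. Our instances depend on $\mu$, so this does not conflict with their results for a fixed system.

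Under (A6), the same quantity governs the additive loss.

**Theorem 2.** *Let $w$ be log-concave and assume (A6). Then for all $T$,*

$$C_T\le z_{0,T}+\alpha\,\big(\Phi(w)\,T+2\big).$$

*Conversely, let $w$ be any weight vector, $\alpha>0$ and $0\le\rho<\Phi(w)$. Then there are a time-invariant sequence satisfying (A6) and a start state $\xi_0$ such that $C_T\ge z^{\xi_0}_{0,T}+\alpha(\rho(T+1)-1)$ for all $T$.*

*Proof.* Let $y$ be an optimal plan of $P_{0,T}$. By (A6), extend it through period $T+\mu-1$ by imitating the last $\mu-1$ periods of the plan computed in iteration $T$. Put

$$b_t:=f_t(y_t),\qquad B_t:=\sum_{j=1}^{\mu-1}w_jb_{t+j}\quad (t\le T).$$

The first identity in (3) turns the bounds on partial sums in (A6) into bounds on weighted sums. It yields

$$B_T\le r_T+\alpha w_1,\qquad S_{t,k}\le\alpha w_k+\sum_{j=k}^{\mu-1}w_jb_{t+j}\quad(0\le t\le T).$$

In particular, $v_0\le\alpha+b_0+B_0$. By (1) and the second identity in (3), for $1\le t\le T$,

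$$\sum_kp_kS_{t,k}\le\alpha\Phi(w)+\sum_je_jb_{t+j}=\alpha\Phi(w)+b_t+B_t-B_{t-1}.$$

Lemma 3 now gives $C_T+r_T\le\alpha+\alpha\Phi(w)T+z_{0,T}+B_T$. Inserting the bound on $B_T$ proves the first claim.

For the converse, multiply the costs of $G_B(w,\rho)$ by $\alpha$, start in $s_0$, and apply Lemma 2(a) and (c). □

Theorem 2 also covers finite sequences, since appending cost-free periods that keep the state preserves (A6). For comparison, solving disjoint blocks of $\mu$ periods loses at most $\alpha/\mu$ per period under (A6). The bound for $w^*$ again exceeds this by the factor $\mu\varphi_\mu<4$.

The factor in Theorem 1 does not tend to one, because (A5) for a single length $\mu$ says little about shorter windows. If (A5) holds for shorter windows, the same algorithm benefits without being told their length or the value of $\varepsilon_n$.

**Theorem 3.** *Let $w$ be log-concave.*

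*(a) If (A5) holds for some $n\le\mu$, then*
$$C_T\le v_0+(1+\varepsilon_n)\big(1+(n-1)\Phi(w)\big)z_{0,T+2\mu-2}.$$

*(b) If (A5) holds for all $n\le\mu$, and $\Lambda:=\max_{n\le\mu}n\varepsilon_n$, then*
$$C_T\le v_0+\big(1+2\Lambda\Phi(w)\big)z_{0,T+\mu-1}.$$
*In particular, if $n\varepsilon_n$ is non-decreasing, the long-run ratio of $w^*$ is at most $1+8\varepsilon_\mu$.*

*Proof.* (a) Concatenating optimal $n$-period plans gives

$$S_{t,k}\le(1+\varepsilon_n)\sum_{i\ge0}w_{k+in}\,z_{t+k+in,\,n-1}.$$

As in Theorem 1, it follows that $\sum_{t=1}^TS_{t,k}\le(1+\varepsilon_n)\,z_{0,T+2\mu-2}\sum_inw_{k+in}$. Since $w$ is non-increasing,

$$\sum_{i\ge0}nw_{k+in}\le nw_k+\sum_{j>k}w_j=(n-1)w_k+\sum_{j\ge k}w_j .$$

By (1) and (3), the average of the right-hand side with respect to $p$ is $(n-1)\Phi(w)+1$. Apply Lemma 3.

(b) Let $b_t$ be the period costs of an optimal plan of $P_{0,T+\mu-1}$, and let $z$ be their sum. Fix $1\le t\le T$. For $0\le k<l\le\mu$, write $Z(k,l):=z_{t+k,\,l-k-1}$, and set $Z(\mu,\mu):=0$. Put $E_{t,k}:=\varepsilon_{\mu-k}Z(k,\mu)$ for $k<\mu$, and $E_{t,\mu}:=0$. Concatenation and (A5) give

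$$Z(k,\mu)\le Z(k,l)+Z(l,\mu)+E_{t,l}.$$

From any state in period $t+k$, take a cheapest unweighted plan up to the end of window $t$. It costs at most $Z(k,\mu)+E_{t,k}$ in total, and at least $Z(l,\mu)$ from position $l$ on. Its cost in the positions $k,\dots,l-1$ is therefore at most

$$Z(k,l)+E_{t,k}+E_{t,l}\le\sum_{j=k}^{l-1}b_{t+j}+E_{t,k}+E_{t,l}.$$

By (3),

$$S_{t,k}\le\sum_{j\ge k}w_jb_{t+j}+\sum_{i\ge k}e_i\,(E_{t,k}+E_{t,i+1}).$$

For each $l<\mu$ we have $\sum_{t=1}^TE_{t,l}\le\varepsilon_{\mu-l}(\mu-l)z\le\Lambda z$. Using $\sum_{i\ge k}e_i=w_k$ and (3) once more, we obtain

$$\sum_{t=1}^T\sum_kp_kS_{t,k}\le\sum_je_j\sum_{t=1}^Tb_{t+j}+2\Lambda\Phi(w)z\le\big(1+2\Lambda\Phi(w)\big)z .$$

Lemma 3 and Lemma 1(c) complete the proof. □

## 4. Rolling-horizon with nonlinear objectives

The window objective need not be a weighted sum. Given $\Psi:\mathbb R^\mu_{\ge0}\to\mathbb R$, we may minimize $\Psi\big(f_t(x_t),\dots,f_{t+\mu-1}(x_{t+\mu-1})\big)$ in Algorithm 1. The function is fixed, that is, it depends neither on the period nor on the instance.

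We call $\Psi$ *regular* if it is non-decreasing in each argument and, for some open interval $I\subset(0,\infty)$, is differentiable with non-zero gradient at almost every point of $I^\mu$. Examples are the $\ell_p$-norms and all minima or maxima of finitely many non-zero, non-negative weighted sums. This includes the smallest average cost $\min_k(\gamma_0+\dots+\gamma_{k-1})/k$.

A nonlinear objective acts locally like a weighted sum, but the weights may vary with the data. Ramsey's theorem lets us choose data on which they hardly vary.

**Theorem 4.** *Let $\Psi$ be regular, $0<\rho<\varphi_\mu$ and $T\in\mathbb N$. Then there are an $\alpha>0$, a sequence with finitely many states satisfying (A6) with this $\alpha$, and a start state $\xi_0$, such that the rolling-horizon algorithm with objective $\Psi$ has*

$$C_T\ge z^{\xi_0}_{0,T}+\alpha\big(\rho(T+1)-1\big).$$

*Hence no regular objective guarantees $C_T\le z_{0,T}+\alpha(\rho T+O(1))$, uniformly over all instances of (A6), for any $\rho<\varphi_\mu$. The weights $w^*$ guarantee it for $\rho=\varphi_\mu$.*

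*Proof.* Let $\Delta$ be the simplex of non-negative vectors in $\mathbb R^\mu$ with sum one. For $w\in\Delta$, Lemma 1(b) gives $w_0\rho<\bar w_0\varphi_\mu\le\Phi(w)$. Thus Lemma 2(a) applies to $G_B(w,\rho)$. Its conclusion consists of finitely many strict linear inequalities. These remain true, for the same graph, when the plans are evaluated with weights in a neighborhood of $w$. By compactness, $\Delta$ is covered by finitely many such neighborhoods $U_1,\dots,U_N$, with graphs $G_1,\dots,G_N$.

By Ramsey (1930), there is an $M$ such that every coloring of the $\mu$-element subsets of $\{1,\dots,M\}$ with $N$ colors is constant on the $\mu$-element subsets of some set of size $T+\mu$. Draw $\beta_1,\dots,\beta_M$ independently and uniformly from a bounded subinterval of $I$. Almost surely, $\Psi$ is differentiable with non-zero gradient at $(\beta_{i_1},\dots,\beta_{i_\mu})$ for all $i_1<\dots<i_\mu$. Fix such numbers.

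The gradients are non-negative by monotonicity, so we can normalize them to lie in $\Delta$. Color each subset by an index $i$ such that its normalized gradient lies in $U_i$. We obtain a subsequence $b_0,\dots,b_{T+\mu-1}$ and a single index $i$ such that the normalized gradient at $b^t:=(b_t,\dots,b_{t+\mu-1})$ lies in $U_i$ for all $t\le T$. Put $b_t:=0$ for $t\ge T+\mu$.

Use the graph $G_i$, and let an arc of cost $\gamma$ cost $b_t+\alpha\gamma$ in period $t$. All plans pay the offsets $b_t$. By Lemma 2(c), (A6) holds and $z^{s_0}_{0,T}\le\sum_{t\le T}b_t+\alpha$.

In iteration $t\le T$, a plan whose cost vector in $G_i$ is $\gamma\in\mathbb R^\mu$ has the value

$$\Psi(b^t+\alpha\gamma)=\Psi(b^t)+\alpha\,\nabla\Psi(b^t)\cdot\gamma+o(\alpha).$$

There are only finitely many such iterations and plans. For small $\alpha$, the waiting plan is therefore strictly better than every plan from $s_0$ that does not begin by waiting. Started in $s_0$, the algorithm waits in the periods $0,\dots,T$ and pays $\sum_{t\le T}b_t+\alpha\rho(T+1)$.

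The final assertions follow by taking $T$ large, and from Theorem 2. □

The construction uses offsets that are large compared with $\alpha$, so it concerns additive losses. The following observation records that the constant is attained by a weighted sum, and the next one shows that the situation under (A5) is different.

**Observation 1.** *Under (A6), the best coefficient of $\alpha T$ that a regular objective can guarantee is exactly $\varphi_\mu$.*

*Proof.* Combine Theorems 2 and 4. □

**Observation 2.** *Let $L:=\lceil\mu/2\rceil$ and*

$$\Psi(\gamma):=\min_{1\le k\le L}\Big(\sum_{j<k}\gamma_j+\Big(1-\frac kL\Big)\sum_{j=k}^{k+L-1}\gamma_j\Big),$$

*where the second sum is omitted for $k=L$. If (A5) holds for $n=\mu$ with $\varepsilon_\mu=\varepsilon$, then $C_T\le v_0+3(1+\varepsilon)z_{0,T+2\mu-2}$. For $\varepsilon>0$ and large $\mu$, this is better than the worst case of every weight vector.*

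*Proof.* Define $v_t$ and $r_t$ as before, and let $k$ attain the minimum in iteration $t-1$. Keep the next $k-1$ periods of that plan, continue with a cheapest plan for $L$ periods, and complete the window arbitrarily. This fits into the window because $2L-1\le\mu$.

Let $B$ be the cost of these $L$ periods. By (A5), $B\le(1+\varepsilon)z_{t+k-1,\mu-1}$. If $k<L$, then $B$ is also at most the cost of the old plan in the same periods. Evaluate the new plan with the index $k-1$, or with the index $L$ if $k=1$. In either case we get $v_t\le r_{t-1}+B/L$.

The periods of $P_{t+k-1,\mu-1}$ lie in $\{t,\dots,t+L+\mu-2\}$. This set has $L+\mu-1\le3L$ elements. Summing over $t$ as in Lemma 3 and Theorem 1 proves the bound. The last assertion follows from $\mu\varphi_\mu\to4$. □

## 5. Solving lot-sizing and tail-assignment problems with weighted rolling-horizon

**5.1. Lot-sizing.** Consider the capacitated single-item model in Section 3 of Glomb et al. (2022), in which up to one period's demand can be purchased externally. All costs are non-negative. Suppose that the inventory is limited to $U$, unit purchase costs are at most $c$, unit holding costs are at most $h$, and every demand is at least $d>0$.

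**Lemma 4.** *This problem satisfies (A6) with $\alpha=\max\{cU,\ hU\lceil U/d\rceil\}$.*

*Proof.* Let $y$ be the plan to be imitated. If our initial stock is lower than that of $y$, copy its production and purchases, and buy additional units whenever the stock would become negative. The purchase of a period then does not exceed its demand, and our stock never exceeds that of $y$. Each additional unit reduces the gap between the two stocks, so the extra cost is at most $cU$.

If our initial stock is higher, cancel production and purchases of $y$ until the gap is closed, and copy $y$ afterwards. In a period that ends with a positive gap, nothing is produced or bought, so our stock falls by at least $d$. Hence at most $\lceil U/d\rceil$ periods begin with a positive gap. Each causes extra holding costs of at most $hU$. □

By Theorem 2, the weights $w^*$ lose at most $4\alpha T/(\mu+3)+2\alpha$ up to period $T$. This holds for arbitrary time-varying capacities, setup costs and production costs.

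The inventory problem in Example 1 of Glomb et al., with parameter $c\ge0$, is covered as well. From any state, one can produce the demand of the whole window at a cost below $c+2$ and then pay only the unavoidable cost of $1$ per period. Thus (A6) holds with $\alpha=c+2$. They show that the classical method has a long-run ratio of at least about $c$ for every window length. With $w^*$, the ratio is at most $1+4(c+2)/(\mu+3)$.

**5.2. Tail assignment.** Lemma 3 of Glomb et al. states that, under their conditions (C1)–(C8) on the flight schedule, every start state can be connected to every end state in a bounded number of periods at bounded cost. By Section 2, this gives (A6), so Theorem 2 applies. The only change to their mixed-integer model is that the cost coefficients of the $k$-th period of the window are multiplied by $w_k^*$.

## 6. Conclusion, Outlook

Fixed weights suffice to give the rolling-horizon method a quality guarantee. Under the assumption of Glomb et al., the worst-case long-run ratio of every weight vector is $(1+\varepsilon)\mu\Phi(w)$. The best weights stay within a factor of 4 of the safeguarded algorithm, without additional constraints, a parameter or memory. Under the imitation assumption, they are also optimal among all regular objectives.

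Two questions remain open. We have not determined the best nonlinear objective under (A5), nor the exact additive loss under (A6) for weights that are not log-concave. Moreover, all results here concern the worst case. How the weights perform on real planning instances requires a computational study.
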